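# The Price of Label Confidence: The Optimal Worst-Case Training Rate of Additive Boosting for the Conditional Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a weak learner with a fixed edge $\theta\in(0,1)$, AdaBoost reduces its training loss exponentially fast. CB-AdaBoost, due to Xiao, Luo, Zhong and Dang, attaches a confidence to each label and minimizes the conditional risk instead. We determine how fast this risk can be minimized on the training set when all that is known of the weak learner is that it has edge $\theta$ on every relabeled and reweighted sample. In the worst case, CB-AdaBoost needs $\Theta(1/\varepsilon)$ rounds to reach excess risk $\varepsilon$. Among all boosters that output a linear combination of the weak hypotheses, the optimal worst-case number of rounds is

$$(1+o(1))\,\frac{\ln^2(1/\varepsilon)}{4I(\theta)},\qquad \varepsilon\to0,$$

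where $I(\theta)$ is an explicit integral, asymptotic to $\theta^2$ for small $\theta$. Hence no choice of labels, weights and coefficients restores the logarithmic bound of AdaBoost. The lower bound holds on every sufficiently large training set in which a fixed fraction of the confidences stay away from $0$, $1/2$ and $1$. It is attained by an explicit algorithm that keeps the relabeling rule of CB-AdaBoost.

## I. Introduction

The basic guarantee of AdaBoost [2] is that $T$ weak hypotheses of edge $\theta$ bring the exponential training loss down to $(1-\theta^2)^{T/2}$, whatever the sample size. To cope with noisy labels and overlapping classes, Xiao et al. [1] replaced this loss by the conditional risk, in which each label is believed only with a given confidence. Their algorithm, CB-AdaBoost, relabels and reweights the sample in every round and outputs a linear combination of weak hypotheses. They showed that its reweighting resembles that of AdaBoost and that its coefficients are smaller, and they studied its consistency.

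This leaves open how many rounds are needed to fit the confidences, and how much a better reweighting or combination rule could gain. We answer both questions for a worst-case weak learner with a fixed edge.

### A. Related Work

Earlier results on the speed of boosting fall into three groups.

The first concerns hard labels. Freund [3] showed that order $\theta^{-2}\ln(1/\varepsilon)$ rounds are necessary and sufficient for classification error $\varepsilon$; see also [4, Ch. 13]. This is the closest lower bound that we know. We are not aware of an earlier lower bound of order $\ln^2(1/\varepsilon)$ for a weak learner with a fixed edge on all queries.

The second treats boosting as coordinate descent. Mukherjee et al. [5] proved that AdaBoost comes within $\varepsilon$ of the optimal loss in $C/\varepsilon$ rounds. When the minimum is attained, $C\ln(1/\varepsilon)$ rounds suffice [6], [7]. In these bounds $C$ depends on the training set. Our upper bounds are uniform over training sets.

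The third concerns real-valued targets. Duffy and Helmbold [8] and Grubb and Bagnell [9] obtained exponential convergence by assuming that the cosine between the weak hypothesis and the negative gradient is bounded below. A classification edge $\theta$ on $n$ points guarantees only a cosine of $\theta/\sqrt n$. Our lower bound shows that the two assumptions lead to different optimal rates. Beygelzimer et al. [10] proved lower bounds in a different model, where an online booster competes with a convex hull.

### B. An overview of the results

Fix $\theta\in(0,1)$ and define

$$\lambda=\ln\frac{1+\theta}{1-\theta},\qquad g(x)=-\ln(\cosh x-\theta\sinh x),\qquad I=I(\theta)=\int_0^\lambda\frac{g(x)}{x}\,dx. \tag{1}$$

All results concern the excess conditional risk on $n$ training points after $T$ calls to a weak learner of edge $\theta$.

- **The rate of CB-AdaBoost.** Its worst-case excess is $\Theta(1/T)$ (Proposition 1).
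- **A lower bound for all additive boosters.** Let $T$ be large and $n\ge T^8e^{2\sqrt{IT}}$, and let a fixed fraction of the confidences be bounded away from $0$, $1/2$ and $1$. One randomized weak learner then forces, with high probability, an excess of $\Omega(T^{-4}e^{-2\sqrt{IT}})$ on every linear combination of its answers. For suitable confidences, the bound also survives every monotone recalibration of the output (Proposition 2).
- **A matching algorithm.** New weights and coefficients for CB-AdaBoost give excess $O(Te^{-2\sqrt{IT}})$ on every training set (Proposition 3).
- **The role of additivity.** An unrestricted combination rule achieves excess $e^{-\Omega(T)}$ (Proposition 4).

Several ingredients are borrowed. The weak learner that makes independent errors, and the view of training points as random walks, come from boost-by-majority and drifting games [3], [4], [11]. Rapidly decaying steps are standard for sharp objectives [12]. Keeping one weight for each starting time is familiar from adaptive regret [13]. Proposition 4 adapts Schapire's output-code method [14]. The main new step is Lemma 2, which bounds the protection that any sequence of coefficients can give against errors, summed over all scales.

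### C. Outline of the paper

Section II fixes the model and analyzes CB-AdaBoost. Section III states the lower bound and constructs the weak learner. Section IV gives the matching algorithm, and Section V concludes. The lower bound is proved in the Appendix.

## II. Review of the CB-AdaBoost Algorithm

### A. Conditional risk and weak learners

A training set consists of distinct points $x_1,\dots,x_n$, labels $y_i\in\{-1,1\}$ and confidences $\gamma_i\in[0,1]$. Put $\eta_i=\gamma_i$ if $y_i=1$, and $\eta_i=1-\gamma_i$ otherwise. The objective of [1] is

$$\hat R(f)=\frac1n\sum_{i=1}^n\left[\eta_ie^{-f(x_i)}+(1-\eta_i)e^{f(x_i)}\right].$$

The best score at $x_i$ is $a_i=\frac12\ln\frac{\eta_i}{1-\eta_i}\in[-\infty,\infty]$. The *excess* of $f$ is

$$\mathcal E(f)=\hat R(f)-\inf\hat R=\frac1n\sum_i\ell_i(f(x_i)),\qquad \ell_i(z)=\left(\sqrt{\eta_ie^{-z}}-\sqrt{(1-\eta_i)e^{z}}\right)^2 .$$

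We shall use two immediate facts:

$$\ell_i(z)=2\sqrt{\eta_i(1-\eta_i)}\,[\cosh(z-a_i)-1]\quad\text{if } a_i \text{ is finite}, \tag{2}$$

$$\ell_i(z)\le e^{-z}\ \text{ if } z\le a_i,\qquad \ell_i(z)\le e^{z}\ \text{ if } z\ge a_i. \tag{3}$$

Let $\operatorname{sign}(0)=1$. A *query* is a vector $v\in\mathbb R^n$. It gives $x_i$ the label $\operatorname{sign}(v_i)$ and a weight proportional to $|v_i|$. A *$\theta$-weak learner* answers every query with a $\{-1,1\}$-valued hypothesis $h$ such that

$$\sum_i v_ih(x_i)\ge\theta\|v\|_1. \tag{4}$$

Equivalently, the weighted error is at most $(1-\theta)/2$. Our upper bounds need (4) only for the queries actually made.

A *booster* knows the training set and makes $T$ adaptive, possibly randomized queries, receiving $h_1,\dots,h_T$. It is *additive* if its output is $\sum_m\beta_mh_m$. The coefficients are arbitrary real numbers and may all be chosen after the last round.

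CB-AdaBoost starts from $f_0=0$. In round $m$ it makes the query

$$v_i=\eta_ie^{-f_{m-1}(x_i)}-(1-\eta_i)e^{f_{m-1}(x_i)},$$

whose labels are $\operatorname{sign}(a_i-f_{m-1}(x_i))$. It then sets $f_m=f_{m-1}+\beta_mh_m$, where $\beta_m$ minimizes $\hat R$. We regard the resampling step of [1] as part of the weak learner. If the optimal step is infinite, the run ends with excess zero.

### B. The rate of CB-AdaBoost

**Proposition 1.** *With any training set and any $\theta$-weak learner, CB-AdaBoost satisfies $\mathcal E(f_T)\le 2/(\theta^2T)$. If $T\ge 1/(2-2\theta)$, there are a training set and a $\theta$-weak learner for which $\mathcal E(f_T)>1/(8T+1)$. In this example every query after the first is answered without error, yet $f_T$ misclassifies a point of confidence one.*

**Proof.** The upper bound is the usual descent argument. Put $R=\hat R(f_{m-1})\le1$ and $u=\frac1n\sum_iv_ih_m(x_i)$. Then

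$$\hat R(f_m)=\inf_\beta\,(R\cosh\beta-u\sinh\beta)=\sqrt{R^2-u^2}\le R-u^2/2.$$

Since $|v_i|\ge\ell_i(f_{m-1}(x_i))$, we have $u\ge\theta\,\mathcal E(f_{m-1})$. Thus $1/\mathcal E$ grows by at least $\theta^2/2$ in each round, as long as $\mathcal E>0$.

For the example, take $n=8T+1$, all labels $+1$, $\gamma_1=1$, and $\gamma_i=4/5$ for $i>1$. Then $a_i=\ln2$ for $i>1$. Let $h_1$ be wrong only at $x_1$. Its edge is $(4.8T-1)/(4.8T+1)\ge1-1/(2T)\ge\theta$. In later rounds let $h_m(x_i)=\operatorname{sign}(v_i)$.

The points $x_2,\dots,x_n$ always share one score. With $z_m=f_m(x_1)$ and $r_m=f_m(x_2)-\ln2$, we have $n\hat R(f_m)=e^{-z_m}+6.4T\cosh r_m$. Exact line search therefore gives

$$e^{-z_m}=6.4T\,|\sinh r_m|\qquad(m\ge1).$$

In the first round the stationarity equation is $e^{-z_1}+6.4T\sinh r_1=0$. Hence $r_1<0$ and $z_1=-\ln2-r_1>-\ln2$. Afterwards $z_m$ increases, so $|r_m|<5/(16T)$ for all $m\ge1$. As $\beta_m=|r_m-r_{m-1}|$,

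$$z_T=-\ln2-r_1+\sum_{m=2}^T|r_m-r_{m-1}|<-\ln2+\tfrac58<0.$$

So $x_1$ is misclassified, and $\mathcal E(f_T)\ge e^{-z_T}/n>1/n$. ∎

## III. A Lower Bound for Additive Boosting

### A. The rate constant

If $\xi\in\{-1,1\}$ has mean $\theta$, then $\mathbb Ee^{-x\xi}=e^{-g(x)}$. Differentiating (1) gives $g'(x)=\tanh(\lambda/2-x)$. Thus $g$ is concave, has its maximum at $\lambda/2$, and satisfies

$$g(0)=g(\lambda)=0,\qquad g'(0)=-g'(\lambda)=\theta,\qquad e^{-g(\lambda/2)}=\sqrt{1-\theta^2}. \tag{5}$$

The exponent of AdaBoost is the maximum of $g$, whereas $I$ is its integral on a logarithmic scale. On $[0,\lambda]$ we have $1-\theta^2\le-g''\le1$, so

$$(1-\theta^2)\lambda^2/4\le I\le\lambda^2/4.$$

In particular, $I\sim\theta^2$ as $\theta\to0$. The representation $I=\int_0^1g(\lambda z)\,dz/z$ shows that $I$ is smooth in $\theta$.

### B. Construction of the weak learner

Let $\vartheta=\theta+T^{-1/2}$, with $T$ large enough that $\vartheta\le(1+\theta)/2$. The learner $\mathcal W_T$ normalizes each query to $\|v\|_1=1$, replacing a zero query by the uniform one. It then proceeds as follows.

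1. Draw fresh independent signs $\tilde h(x_i)$ with means $\vartheta\operatorname{sign}(v_i)$.
2. Set $h(x_i)=\operatorname{sign}(v_i)$ if $|v_i|>T^{-2}$, and $h(x_i)=\tilde h(x_i)$ otherwise.
3. Return $h$ if it satisfies (4). Otherwise return the hypothesis $x_i\mapsto\operatorname{sign}(v_i)$.

This is always a $\theta$-weak learner. It has no memory and does not depend on the booster.

**Proposition 2.** *Fix $\theta\in(0,1)$ and $\alpha\in(0,1/2]$. There are $c>0$ and $T_0$, depending only on $\theta$ and $\alpha$, with the following property. Let $T\ge T_0$ and $n\ge T^8e^{2\sqrt{IT}}$, and let any booster make $T$ queries to $\mathcal W_T$.*

*(a) If $\alpha\le|2\gamma_i-1|\le1-\alpha$ for at least $\alpha n$ indices, then with probability at least $1-e^{-T/3}$,*

$$\inf_{\beta\in\mathbb R^T}\mathcal E\Big(\sum_m\beta_mh_m\Big)\ge c\,T^{-4}e^{-2\sqrt{IT}}.$$

*(b) If $y_i=1$ and $\gamma_i=1/(1+e^{-2i/n})$ for all $i$, then with probability at least $1-e^{-T/3}$,*

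$$\inf_{\psi}\ \inf_{\beta\in\mathbb R^T}\mathcal E\Big(\psi\circ\sum_m\beta_mh_m\Big)\ge c\,T^{-4}e^{-2\sqrt{IT}},$$

*where $\psi$ ranges over all monotone functions from $\mathbb R$ to $\mathbb R$.*

Part (a) applies, for example, when every label has confidence $0.9$. It covers shrinkage, momentum and complete refitting of the coefficients. Part (b) also covers an intercept, sigmoid calibration and isotonic regression.

The proof is in the Appendix, and its idea is the following. Consider the final rounds whose coefficients have total size $e^{-u}$. With some probability $e^{-H(u)}$, the errors in these rounds leave a given point at distance about $e^{-u}$ from its target. An excess of $e^{-L}$ therefore requires roughly $H(u)\ge L-2u$ for every $u\in[0,L/2]$. We show that each round contributes at most about $I$ to $\int H(u)\,du$, whatever its coefficient. This leads to $IT\gtrsim L^2/4$.

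## IV. A Boosting Algorithm with the Optimal Rate

### A. Derivation of the algorithm

We keep the labels of CB-AdaBoost. If the label of a point changes for the last time after round $k$, its score is then within $\beta_k$ of the target. It is therefore enough that the remaining rounds, weighted by their coefficients, do not vote against that label by much. Since $k$ is not known in advance, we maintain one exponential weight for each possible $k$. Put

$$s_m=\sqrt{I(T-m)},\qquad\beta_m=\lambda e^{s_m-s_0}\quad(0\le m\le T),\qquad\tau_{km}=\lambda\beta_m/\beta_k\quad(k<m).$$

**Algorithm 1.** Multiscale CB-AdaBoost

`Input`: the training set, $\theta$ and $T$.

`Initialize`: $f_0=0$, and $M_{ki}=1$ for $0\le k\le T$ and $1\le i\le n$.

`For` $m=1$ `To` $T$

1. Set $y_i'=\operatorname{sign}(a_i-f_{m-1}(x_i))$.
2. Set $D_i=\sum_{k<m}M_{ki}\,e^{g(\tau_{km})}\sinh\tau_{km}$.
3. Obtain $h_m$ from the query $v_i=y_i'D_i$, and put $\xi_{mi}=y_i'h_m(x_i)$.
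4. Set $f_m=f_{m-1}+\beta_mh_m$.
5. For all $i$ and all $k<m$, multiply $M_{ki}$ by $\exp\big(g(\tau_{km})-\tau_{km}\xi_{mi}\big)$.

`End For`

`Output`: $f_T$.

Apart from the weak learner, this takes $O(nT^2)$ operations.

**Proposition 3.** *For every training set, every $\theta$-weak learner and every $T\ge1$, Algorithm 1 satisfies*

$$\mathcal E(f_T)\le e^{\lambda+C_0}(T+1)\,e^{-2\sqrt{IT}},\qquad C_0=2\theta\lambda/I+2g(\lambda/2).$$

**Proof.** *Step 1: the total weight does not increase.* We have $e^{-\tau\xi}=\cosh\tau-\xi\sinh\tau$, and (4) gives $\sum_iD_i\xi_{mi}\ge\theta\sum_iD_i$. Hence the weights updated in round $m$ have a new total of at most

$$\sum_i\sum_{k<m}M_{ki}\,e^{g(\tau_{km})}(\cosh\tau_{km}-\theta\sinh\tau_{km})=\sum_i\sum_{k<m}M_{ki}.$$

From now on $M_{ki}$ denotes the final value. We have shown that $\sum_{i,k}M_{ki}\le n(T+1)$.

*Step 2: an estimate for each starting time.* Fix $k$, and let $F(l)=g(\lambda e^{\sqrt{Il}-s_k})$ for $0\le l\le T-k$. This function is nonnegative and unimodal, so its total variation is at most $2g(\lambda/2)$. Therefore

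$$\sum_{m>k}g(\tau_{km})=\sum_{l=0}^{T-k-1}F(l)\ge\int_0^{T-k}F(l)\,dl-2g(\lambda/2).$$

Substituting $w=s_k-\sqrt{Il}$ turns the integral into

$$\frac2I\int_0^{s_k}(s_k-w)\,g(\lambda e^{-w})\,dw\ \ge\ \frac2I\int_0^{\infty}(s_k-w)\,g(\lambda e^{-w})\,dw\ \ge\ 2s_k-\frac{2\theta\lambda}{I}.$$

Here we used $\int_0^\infty g(\lambda e^{-w})\,dw=I$ and $0\le g(x)\le\theta x$ on $[0,\lambda]$. By the update rule for $M_{ki}$,

$$\exp\Big(-\frac{\lambda}{\beta_k}\sum_{m>k}\beta_m\xi_{mi}\Big)\le e^{C_0-2s_k}M_{ki}. \tag{6}$$

*Step 3: the loss at one point.* Fix $i$ and put $\sigma_m=\operatorname{sign}(a_i-f_m(x_i))$. Let $k$ be the smallest index with $\sigma_k=\dots=\sigma_T$. Then

$$\sigma_T\big(f_T(x_i)-f_k(x_i)\big)=\sum_{m>k}\beta_m\xi_{mi}.$$

If $k=0$, then (3), (6) and $\beta_0=\lambda$ give $\ell_i(f_T(x_i))\le e^{C_0-2s_0}M_{0i}$.

If $k\ge1$, then $a_i$ lies between $f_{k-1}(x_i)$ and $f_k(x_i)$. Hence

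$$r:=|a_i-f_T(x_i)|\le\beta_k-\sum_{m>k}\beta_m\xi_{mi}.$$

Let $\mu=\lambda/\beta_k=e^{s_0-s_k}\ge1$. By (2), the power series of $\cosh$, and (6),

$$\ell_i(f_T(x_i))\le\cosh r-1\le\mu^{-2}e^{\mu r}\le e^{\lambda+C_0-2s_0}M_{ki}.$$

Averaging over $i$ and applying Step 1 completes the proof. ∎

### B. The optimal number of rounds

Let $T^*(\varepsilon)$ be the least $T$ for which some additive booster achieves $\mathcal E\le\varepsilon$ with probability at least $1/2$, for every training set and every $\theta$-weak learner.

**Corollary.** *For fixed $\theta\in(0,1)$, as $\varepsilon\to0$,*

$$T^*(\varepsilon)=\frac{\ln^2(1/\varepsilon)}{4I(\theta)}+O\Big(\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon\Big).$$

**Proof.** Put $L=\ln(1/\varepsilon)$. Proposition 3 gives $2\sqrt{IT^*}\le L+O(\ln L)$. A booster may ignore extra rounds, so Proposition 2(a) applies with $T=\max(T^*,T_0)$, $\alpha=1/2$ and all $\gamma_i=3/4$. It gives $2\sqrt{IT}\ge L-4\ln T-O(1)\ge L-O(\ln L)$. For small $\varepsilon$ this forces $T=T^*$. Squaring the two estimates proves the claim. ∎

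The training sets used in this proof need only have size $\varepsilon^{-1}\ln^{O(1)}(1/\varepsilon)$.

### C. Relationship to output-code boosting

The weak learner does supply enough information for exponential convergence. The following variant of [14] extracts it with a nonadditive rule.

**Proposition 4.** *Let $\rho=(1+\sqrt{1-\theta^2})/2$. There is a booster whose output $f(x)$ is a function of $(h_1(x),\dots,h_T(x))$ and which satisfies $\mathcal E(f)\le27\rho^{T/4}$ for every training set and every $\theta$-weak learner.*

**Proof.** Let $K=\lceil\rho^{-T/4}\rceil$, and let $\Gamma$ be the set of multiples of $1/K$ in $[-\ln K,\ln K]$. Then $|\Gamma|\le3K^2$. Round $a_i$ to the nearest $\hat a_i\in\Gamma$, sending $\pm\infty$ to the extreme points. By (2) and (3), $\ell_i(\hat a_i)\le e/K$, and $\ell_i\le K$ on $\Gamma$.

Give weight one to each pair $(i,z)$ with $z\in\Gamma\setminus\{\hat a_i\}$. In round $m$, choose $\chi_m:\Gamma\to\{-1,1\}$ so that the *separated* pairs, those with $\chi_m(z)\ne\chi_m(\hat a_i)$, carry at least half of the weight. Such a choice exists because a random one separates half of the weight on average. Query $x_i$ with the label $\chi_m(\hat a_i)$ and the total weight of its separated pairs. Then multiply the weight of $(i,z)$ by

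$$\exp\big(\tfrac\lambda4\,h_m(x_i)\,[\chi_m(z)-\chi_m(\hat a_i)]\big).$$

By (4) and (5), the separated weight is multiplied by at most $\sqrt{1-\theta^2}$. The total weight is thus multiplied by at most $\rho$.

Let $f(x)$ maximize $\sum_m\chi_m(z)h_m(x)$ over $z\in\Gamma$. If $f(x_i)\ne\hat a_i$, the pair $(i,f(x_i))$ has final weight at least one. This happens for at most $3K^2\rho^Tn$ indices. Hence $\mathcal E(f)\le e/K+3K^3\rho^T\le27\rho^{T/4}$. ∎

## V. Conclusion

For a fixed edge, the worst-case number of rounds that CB-AdaBoost needs to fit its confidences can be reduced from order $1/\varepsilon$ to $(1+o(1))\ln^2(1/\varepsilon)/(4I)$. No additive booster improves on this, even in the leading constant.

The scope of the result is restricted in the following ways.

- It concerns the conditional risk on the training set. If only the signs of the $a_i$ are wanted, AdaBoost applied to those signs converges exponentially.
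- Like the classical bound for hard labels, it is an oracle bound. A particular base class with an exhaustive learner may allow faster convergence.
- The sample must be large relative to $T$, and some such condition is necessary. Queries orthogonal to all earlier answers produce a basis of $\mathbb R^n$ in $n$ rounds.

Two questions remain.

- What is the exact polynomial factor, which lies between $T^{-4}$ and $T$?
- Algorithm 1 uses both $\theta$ and $T$. Can the constant $2\sqrt I$ be attained without knowing them?

## VI. Appendix

We prove Proposition 2 through three lemmas. Besides the inequalities of Hoeffding and Cantelli, we use the Efron–Stein inequality [15]. It states that a square-integrable function $\Phi$ of independent variables satisfies $\operatorname{Var}\Phi\le\sum_j\mathbb E\operatorname{Var}_j\Phi$, where $\operatorname{Var}_j$ is the variance over the $j$th variable alone.

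In Lemmas 1 and 2, $\xi_1,\xi_2,\dots$ are independent signs of mean $\theta$, and $q=(1-\theta)/2$. The first lemma uses exponential tilting to show that the Chernoff bound is tight up to a polynomial factor, for arbitrary coefficients.

**Lemma 1.** *Let $N\le T$, $b_1,\dots,b_N\ge0$ and $0<d<\sum_jb_j$. Put $J=\sup_{\nu\ge0}[\nu d+\sum_jg(\nu b_j)]$. Then*

$$P\Big(\sum_jb_j\xi_j\le-d\Big)\ge\frac{q\,e^{-2\lambda}}{4e\,T^3}\,e^{-J}.$$

**Proof.** The supremum is attained at some $\nu>0$ with $\sum_jb_jg'(\nu b_j)=-d$. Put $\tau_j=\nu b_j$, and let $Q$ be the product law with

$$Q(\xi_j=1)=\pi_j=\frac1{1+e^{2\tau_j-\lambda}}\le\min\{1-q,\ e^{\lambda-2\tau_j}\}.$$

Then $\mathbb E_Q\xi_j=g'(\tau_j)$. Define

$$Y=-\nu\Big(d+\sum_jb_j\xi_j\Big)=\sum_jY_j,\qquad Y_j=\tau_j\,(g'(\tau_j)-\xi_j).$$

The $Y_j$ are centered under $Q$, and $dQ/dP=e^{J+Y}$. The probability in the lemma therefore equals $e^{-J}A$, where $A=\mathbb E_Q[e^{-Y}\mathbf 1\{Y\ge0\}]$.

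The largest value of $Y_j$ is $2\tau_j\pi_j$, and it is taken with probability at least $q$. Put $\Sigma=\sum_j2\tau_j\pi_j>0$. Since $Y\le\Sigma$, Jensen's inequality gives

$$\Sigma\,Q(Y\ge0)\ge\mathbb E_QY^+\ge\max_j\mathbb E_QY_j^+\ge q\Sigma/T.$$

Thus $Q(Y\ge0)\ge q/T$.

Next, $\operatorname{Var}_QY\le\sum_j4\tau_j^2e^{\lambda-2\tau_j}\le Te^\lambda$. Cantelli's inequality gives $Q(Y<1)\ge1/(2Te^\lambda)$. If $Q(0\le Y<1)\ge1/(4Te^\lambda)$, then $A\ge1/(4eTe^\lambda)$, which suffices. We may therefore assume that $Q(Y<0)\ge1/(4Te^\lambda)$.

Let $\Pi_j$ be the event that flipping $\xi_j$ changes $\mathbf 1\{Y\ge0\}$. It is independent of $\xi_j$. On $\Pi_j\cap\{\xi_j=-1\}$ we have $0\le Y<2\tau_j$, so $(1-\pi_j)Q(\Pi_j)\le e^{2\tau_j}A$. By Efron–Stein,

$$\frac{q}{4T^2e^\lambda}\le Q(Y\ge0)\,Q(Y<0)\le\sum_j\pi_j(1-\pi_j)\,Q(\Pi_j)\le Te^\lambda A.$$

This gives the required bound on $A$. ∎

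The next lemma finds, for any coefficients, a scale at which errors are too likely.

**Lemma 2.** *Let $b_1,\dots,b_T\ge0$ have sum one. There are $k\le T$ and $d\in(0,1)$ such that*

$$d^2\,P\Big(\sum_{j\ge k}b_j\xi_j\le-d\Big)\ge c_0T^{-4}e^{-2\sqrt{IT}}.$$

*Here $c_0>0$ depends only on $\theta$ and is bounded away from zero on compact subsets of $(0,1)$.*

**Proof.** Let $\kappa(x)=g(x)-xg'(x)$. On $[0,\infty)$ this function increases from $0$ to the limit $\ln(1/q)$. By concavity of $g$,

$$g(y)\le\kappa(x)+y\,g'(x)\qquad(x,y\ge0). \tag{7}$$

Put $\Lambda=\lambda+T^{-1/2}$ and $I'=\int_0^\Lambda\kappa(x)\,dx/x$. Since $\int_0^\lambda\kappa(x)\,dx/x=I-g(\lambda)=I$, we have $I'\le I+\ln(1/q)/(\lambda\sqrt T)$. Consequently,

$$s:=\sqrt{I'T}\le\sqrt{IT}+\frac{\ln(1/q)}{2\lambda\sqrt I}. \tag{8}$$

Let $B_j=\sum_{l\ge j}b_l$, with $B_{T+1}=0$. For $u\ge0$ define

$$H(u)=\sum_{j\le T:\ B_j<e^{-u}}\kappa(\Lambda B_je^{u}).$$

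Terms with $B_j=0$ vanish. For each other term, the substitution $x=\Lambda B_je^u$ shows that its integral over $u$ is at most $I'$. Hence

$$\int_0^sH(u)\,du\le TI'=\int_0^s2(s-u)\,du.$$

So some $u\in[0,s]$ has $H(u)\le2(s-u)$. With $t=e^{-u}$, this reads

$$t^2e^{-H(u)}\ge e^{-2s}. \tag{9}$$

Choose $k$ with $B_{k+1}<t\le B_k$, and put $w_j=\Lambda\min(B_j/t,1)$ for $j\ge k$. The function $g'$ is decreasing, $g'(\Lambda)<0$, and $b_k\ge t-B_{k+1}$. Comparing on the intervals $[B_{j+1},\min(B_j,t)]$ gives

$$\sum_{j\ge k}b_jg'(w_j)\le\int_0^tg'(\Lambda z/t)\,dz=\frac{t\,g(\Lambda)}\Lambda\le-d,\qquad d:=\frac{\theta t}{\Lambda\sqrt T}.$$

The last inequality follows from (5) and concavity. Note that $0<d<t\le B_k$. By (7), for every $\nu\ge0$,

$$\nu d+\sum_{j\ge k}g(\nu b_j)\le\sum_{j\ge k}\kappa(w_j)\le\ln(1/q)+H(u).$$

Lemma 1 now yields

$$d^2\,P\Big(\sum_{j\ge k}b_j\xi_j\le-d\Big)\ge\frac{\theta^2q^2e^{-2\lambda}}{4e\,(\lambda+1)^2\,T^4}\;t^2e^{-H(u)}.$$

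Together with (8) and (9), this proves the lemma. ∎

We now transfer this estimate to adaptive queries and to coefficients chosen after the run. Write $S_i(\beta)=\sum_m\beta_mh_m(x_i)$.

**Lemma 3.** *There is $c_1=c_1(\theta)>0$ such that the following holds for all $T$ large enough in terms of $\theta$, with $\Delta=c_1T^{-4}e^{-2\sqrt{IT}}$. Fix a family $\mathcal Z$ of at most $e^{T^2}$ pairs $(G,z)$, where $G\subseteq\{1,\dots,n\}$ and $z\in\mathbb R^G$. Run any booster with $\mathcal W_T$.*

*With probability at least $1-e^{-T/3}$, for every $\beta$ with $\|\beta\|_1=1$ there are $p\in(0,1]$ and $d\in[e^{-T},1]$ such that $pd^2\ge\Delta$ and*

$$\#\{i\in G:|S_i(\beta)-z_i|\ge2d\}\ge p|G|/2-2T^3\qquad\text{for all }(G,z)\in\mathcal Z. \tag{10}$$

**Proof.** Given the past, the hypothesis formed in step 2 of $\mathcal W_T$ has expected edge at least $\theta+T^{-1/2}$. Its random coordinates satisfy $\sum v_i^2\le T^{-2}$. By Hoeffding's inequality, it is rejected in step 3 with probability at most $e^{-T/2}$. Each query has at most $T^2$ coordinates with $|v_i|>T^{-2}$. So, with probability at least $1-Te^{-T/2}$, all but at most $T^3$ indices $i$ satisfy $h_m(x_i)=\tilde h_m(x_i)$ for every $m$.

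Let $\mathcal N$ be an $e^{-T}$-net of the unit sphere of $\ell_1^T$, contained in that sphere, with $|\mathcal N|\le(3e^T)^T$. Fix $\beta\in\mathcal N$. Apply Lemma 2 to $b_j=|\beta_j|$, with $\vartheta$ in place of $\theta$. Call the resulting index $k$, the deviation $3d$, and the probability $p$. Smoothness of $I$ gives $\sqrt{I(\vartheta)T}=\sqrt{I(\theta)T}+O(1)$. Hence $pd^2\ge\Delta$ for a suitable $c_1$, and $d\ge\sqrt\Delta\ge e^{-T}$ for large $T$.

Fix also $(G,z)\in\mathcal Z$. For $i\in G$ and $j\ge k$, define

$$\sigma_i=\operatorname{sign}\Big(\sum_{m<k}\beta_m\tilde h_m(x_i)-z_i\Big),\qquad\zeta_{ji}=-\sigma_i\operatorname{sign}(\beta_j)\,\tilde h_j(x_i).$$

Condition on everything that precedes the draws of round $j$, including the query. The signs $\zeta_{ji}$, $i\in G$, are then independent, each with mean $\vartheta$ or $-\vartheta$. When the mean is $-\vartheta$, use a fresh coin to change a value $-1$ to $+1$ with probability $2\vartheta/(1+\vartheta)$. This produces signs $\xi_{ji}\ge\zeta_{ji}$ that are conditionally independent with mean $\vartheta$. Their conditional law does not depend on the past, so the whole array $(\xi_{ji})$ is i.i.d. Moreover,

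$$\sigma_i\Big(\sum_{m=1}^T\beta_m\tilde h_m(x_i)-z_i\Big)\ge-\sum_{j\ge k}b_j\zeta_{ji}\ge-\sum_{j\ge k}b_j\xi_{ji}.$$

The number $W$ of indices $i\in G$ for which the right side is at least $3d$ is binomial with parameters $|G|$ and $p$. Since $\mathbb Ee^{-W}\le e^{-p|G|/2}$, Markov's inequality gives

$$P(W\le p|G|/2-T^3)\le e^{-T^3}.$$

Take a union bound over $\mathcal N\times\mathcal Z$ and the first exceptional event. For large $T$, the total failure probability is at most

$$(3e^T)^Te^{T^2-T^3}+Te^{-T/2}\le e^{-T/3}.$$

Outside this event, (10) holds on $\mathcal N$ with $3d$ in place of $2d$. Replacing an arbitrary unit vector $\beta$ by a nearest net point changes each $S_i(\beta)$ by at most $e^{-T}\le d$. This proves the lemma. ∎

**Proof of Proposition 2.** The assumption on $n$ gives $n\Delta\ge c_1T^4$. In each part we specify $\mathcal Z$ and work on the event of Lemma 3. Both families have at most $e^{T^2}$ members when $T$ is large.

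*(a)* Let $G$ be the set of indices with $\alpha\le|2\gamma_i-1|\le1-\alpha$, and put $\bar a=\operatorname{artanh}(1-\alpha)$. For $i\in G$ we have $\alpha\le|a_i|\le\bar a$, and (2) gives

$$\ell_i(z)\ge\tfrac12\sqrt\alpha\,(z-a_i)^2.$$

Let $\mathcal Z$ consist of the pairs $(G,(\omega a_i)_{i\in G})$, where $\omega$ runs through a grid of spacing $e^{-T}/\bar a$ in $[0,2/\alpha]$.

Consider $f=\sum_m\beta_mh_m$ and put $B=\|\beta\|_1$. If $B\le\alpha/2$, then $|f(x_i)-a_i|\ge\alpha/2$ on $G$. Hence $\mathcal E(f)\ge\alpha^{7/2}/8$.

If $B>\alpha/2$, apply (10) to $\beta/B$ and the grid point $\omega$ nearest to $1/B$. For large $T$, at least $p\alpha n/2-2T^3\ge p\alpha n/4$ indices in $G$ satisfy

$$|f(x_i)-a_i|=B\,|S_i(\beta/B)-a_i/B|\ge B(2d-e^{-T})\ge\alpha d/2.$$

Therefore $\mathcal E(f)\ge\alpha^{7/2}pd^2/32\ge\alpha^{7/2}\Delta/32$.

*(b)* Here $a_i=i/n$, and (2) gives $\ell_i(z)\ge(z-a_i)^2/4$. For integers $1\le l\le K\le13e^T$, put

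$$G_{Kl}=\{i:(l-1)/K<a_i\le l/K\}.$$

Let $\mathcal Z$ pair each $G_{Kl}$ with each constant vector whose value lies on a grid of spacing $e^{-T}$ in $[-1,1]$.

Scaling can be absorbed into $\psi$, and $\beta=0$ corresponds to a constant $\psi$. We may thus assume $\|\beta\|_1=1$, so that $S_i=S_i(\beta)\in[-1,1]$. Take $p$ and $d$ from Lemma 3, and let $K=\lceil12/d\rceil\le13/d$. Since $\psi$ is monotone, the sets

$$U_l=\{z\in[-1,1]:(l-2)/K<\psi(z)\le(l+1)/K\},\qquad1\le l\le K,$$

are intervals. No point belongs to more than three of them, so their lengths sum to at most $6$. At least $K/2$ of them therefore have length at most $12/K\le d$.

For each such $l$, some grid point is at distance less than $2d$ from all of $U_l$. By (10), the number of $i\in G_{Kl}$ with $S_i\notin U_l$ is at least

$$\tfrac p2\,(n/K-1)-2T^3\ge\frac{pn}{4K}.$$

The last step holds for large $T$ because $pn/K\ge n\Delta/13\ge c_1T^4/13$. Each of these indices satisfies $|\psi(S_i)-a_i|\ge1/K$. Summing over the disjoint blocks gives

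$$\mathcal E\Big(\psi\circ\sum_m\beta_mh_m\Big)\ge\frac1n\cdot\frac K2\cdot\frac{pn}{4K}\cdot\frac1{4K^2}\ge\frac{\Delta}{32\cdot13^2}.$$

This completes the proof. ∎
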